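# Ultimate Bounds for Observer-Based Fault-Tolerant Attitude Tracking: Free of the Inertia Ratio and Sharp at High Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state accuracy of Gui's observer-based fault-tolerant attitude controller is studied. At high gain, the known bounds multiply the observer error by $\chi(1+\rho_E)/(1-\rho_E)$, where $\chi^2$ bounds the ratio of the principal inertias and $\rho_E$ bounds the fault estimation error. For every rigid body and every admissible gain, we prove bounds that do not involve $\chi$. As a scalar gain tends to infinity, they reduce the attitude factor to $(1-\rho_E^2)^{-1/2}$ and bound the rate factor by an explicit function of $\rho_E$, equal to $1+\sqrt2$ without faults. Matching examples show that the attitude factor is exact for every inertia and that the rate factor is the best one valid for all inertias. They use a suitable thruster layout, exact attitude estimates, and small, rapidly varying rate estimation errors. Finally, consider a spherical body with that layout and the same torque allocation. If the product of the disturbance and attitude estimation bounds is large enough, no locally Lipschitz causal control law removes the factor $(1-\rho_E^2)^{-1/2}$ from the rate error.

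## I. Introduction

An attitude controller acts on estimated states through imperfect actuators. A guaranteed bound on its steady-state error tells the designer how good the observer and the fault diagnosis must be. It therefore matters which factors in such a bound belong to the spacecraft and which come only from the proof.

Sequential Lyapunov analysis produces these bounds by feeding each error estimate back into a Lyapunov inequality. It was developed by de Ruiter [2], [3] and applied to proportional-derivative control in [4]. Gui [1] extended it to actuator faults, using the torque allocation of [5] and any observer with ultimately bounded errors. Like the classical estimates of uniform ultimate boundedness [6], the bounds in [1] contain the square root $\chi$ of an eigenvalue ratio, which is large for slender spacecraft. They also grow like $(1-\rho_E)^{-1}$ as the fault estimation bound $\rho_E$ approaches one. To our knowledge, they are the best available for this system, and their sharpness has not been examined.

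This paper determines how far they can be improved. Let $\rho_s$ bound the estimation error of the sliding variable, let $k$ be the slope of the sliding surface, and let the feedback gain be $gI_3$. Put

$$
\rho_E=\sin\alpha,\qquad R=\rho_s\sec\alpha,\qquad \Gamma=\sqrt{1+(1+\tan\alpha)^2}.
$$

As $g\to\infty$, the bounds of [1] and of Theorem 3.1 below have the following limits.

| Error | Ref. [1] | Theorem 3.1 |
|---|---|---|
| attitude | $\chi\frac{1+\rho_E}{1-\rho_E}\,\rho_s/k$ | $R/k$ |
| angular velocity | $2\chi\frac{1+\rho_E}{1-\rho_E}\,\rho_s$ | $(1+\min\{\chi,\Gamma\})R$ |

Theorem 3.2 gives matching examples for a suitable thruster layout, exact attitude estimates, and $R<k$. The limit $R/k$ is attained for every inertia, and $(1+\Gamma)R$ is approached by slender bodies. Theorem 3.3 shows that, for a spherical body with the same allocation and under an explicit condition on the uncertainties, no locally Lipschitz causal law gains more than a factor of four in rate accuracy.

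Several ingredients have precedents. Componentwise ultimate bounds were studied in [7]. The triangle inequality for principal inertias was used in [8] to bound gyroscopic terms in an observer. The proof of Theorem 3.3 adapts the two-path evasion argument of Rote [9], and a secant factor with the same geometric origin appears in the pursuit problem of Klein and Suri [10].

Section II recalls the system and the known bounds. Section III proves the upper and lower bounds, Section IV evaluates them, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $a^\times b=a\times b$. Unit quaternions are written $Q=[q_0,q^T]^T$, with product $\otimes$ and identity $\mathbf 1$. The attitude matrix is $\mathcal R(Q)$, and $G(Q)=q_0I_3+q^\times$, so $\|G(Q)\|=1$. An unmarked $\limsup$ is taken as $t\to\infty$.

## II. Problem Formulation

### A. Closed-Loop Attitude Motion

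The spacecraft obeys

$$
\dot Q=\tfrac12Q\otimes[0,\omega^T]^T,\qquad J\dot\omega=-\omega\times J\omega+DE\tau_u+\tau_d .
$$

The unit columns of $D$ are the thruster torque directions. The diagonal health matrix $E(t)$ and its estimate $\hat E(t)$ have entries in $[0,1]$. The allocation $\tau_u=\hat E^2D^T(D\hat E^3D^T)^{-1}u$ gives

$$
DE\tau_u=(I_3+H)u,\qquad H=D(E-\hat E)\hat E^2D^T(D\hat E^3D^T)^{-1}. \tag{1}
$$

For a reference $(Q_d,\omega_d)$ and $k>0$, let

$$
Q_e=Q_d^{-1}\otimes Q,\quad \bar\omega_d=\mathcal R(Q_e)\omega_d,\quad \omega_e=\omega-\bar\omega_d,\quad s=\omega_e+kq_e .
$$

Then $\dot q_{e0}=-\frac12q_e^T\omega_e$ and $\dot q_e=\frac12G(Q_e)\omega_e$. An observer supplies $\hat Q=Q\otimes\tilde Q^{-1}$ and $\hat\omega=\omega+\tilde\omega$. Other hatted quantities are computed from these and from estimates $\hat J$ and $\hat\tau_d$.

**Assumption 2.1.** The principal inertias $0<J_1\le J_2\le J_3$, with right-handed axes $b_1,b_2,b_3$, satisfy $0<\lambda_l\le J_1$, $J_3\le\lambda_r$, and $J_3\le J_1+J_2$. We write $\chi=\sqrt{\lambda_r/\lambda_l}$.

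**Assumption 2.2.** $\tilde Q$ and $\tilde\omega$ are continuous and bounded, with $\limsup\|\tilde q\|\le\rho_q<1$ and $\limsup\|\tilde\omega\|\le\rho_w$.

**Assumption 2.3.** $E,\hat E,\tau_d,\hat\tau_d$ are measurable, $\omega_d$ is $C^1$, and $D\hat E^3D^T$ is invertible. Moreover, $\|H\|\le\rho_E<1$, $\|\hat J-J\|\le\rho_J$, $\|\hat\tau_d-\tau_d\|\le\rho_d$, $\|\hat\tau_d\|\le\hat\rho_d$, $\|\omega_d\|\le\rho_v$, and $\|\dot\omega_d\|\le\rho_a$.

The only addition to the hypotheses of [1] is $J_3\le J_1+J_2$, which holds for every mass distribution. An initial state together with signals satisfying these assumptions is called a *scenario*. The sign of $Q$ is chosen so that $\tilde q_0$ is eventually positive. This affects neither $\|q_e\|$ nor $\omega_e$.

The controller of [1] is

$$
u=-(K+\sigma I_3)\hat s+f,\qquad \sigma=\frac{a_1(\|\hat q_e\|+\gamma)+a_0}{\max\{\|\hat s\|,\varepsilon\}}, \tag{2}
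$$

where $K=K^T>0$, $\gamma>0$, and $\varepsilon>\rho_s$, with

$$
\rho_s=\rho_w+2\rho_q\rho_v+k\rho_0,\qquad \rho_0=\big(2-2\sqrt{1-\rho_q^2}\big)^{1/2}.
$$

Appendix A gives the compensation term $f$, the constants $a_0,\dots,a_4$, and the nondecreasing functions $\phi,\bar\sigma$ used next. None of them depends on $K$ or $\lambda_l$.

**Lemma 2.1** ([1]; see Appendix A). With $e_s=\hat s-s$,

$$
J\dot s=v\times s-(I_3+H)(K+\sigma I_3)(s+e_s)+w, \tag{3}
$$

$$
v=Js+\big(2J-(\operatorname{tr}J)I_3\big)\bar\omega_d+\tfrac k2\big((\operatorname{tr}J)I_3-3J\big)q_e .
$$

Whenever $\tilde q_0>0$, $\|\tilde q\|\le\rho_q$, $\|\tilde\omega\|\le\rho_w$, and $\|q_e\|\le x$,

$$
\|e_s\|\le\rho_s,\qquad 0\le\sigma\le\bar\sigma(x),\qquad \|w\|\le a_4\|s\|+\phi(x). \tag{4}
$$

### B. Known Performance Bounds

Define

$$
p=\lambda_{\min}(K)-\rho_E\lambda_{\max}(K),\qquad \kappa=p-a_4 .
$$

If $\kappa>0$, the analysis in [1, Theorem 3.1] shows that solutions exist for all time and that $\limsup\|q_e\|\le x$ implies

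$$
\limsup\,\max\{\|s\|,\ k\|q_e\|,\ \tfrac12\|\omega_e\|\}\le\chi\,\bar\phi(x)/\kappa. \tag{5}
$$

This is iterated from $x=1$. The function $\bar\phi$ of [1] satisfies

$$
\bar\phi(x)\ge\phi(x)+\big[(1+\rho_E)\lambda_{\max}(K)+\bar\sigma(x)\big]\rho_s, \tag{6}
$$

and the difference between the two sides is independent of $K$. This gives the limits quoted in Section I. The boundary-layer refinement in [1] has the same limits.

We will pass from $s$ to $q_e$ through time averages. The following lemma is proved in Appendix B. Its case $h=0$ is due to de Ruiter [2].

**Lemma 2.2.** Let $r,h\ge0$. If $\int_{t_1}^{t_2}(\|s\|-r)\,dt\le2h$ for all sufficiently large $t_1$ and all $t_2\ge t_1$, then $\limsup\|q_e\|\le r/k+h$.

## III. Main Results

### A. Bounds Without the Inertia Ratio

For a general gain with $\kappa>0$, set

$$
g=\tfrac12\big(\lambda_{\min}(K)+\lambda_{\max}(K)\big),\qquad \rho=1-p/g=\sin\alpha,\qquad R=\rho_s\sec\alpha,
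$$

with $0\le\alpha<\pi/2$. Then $(I_3+H)K=g(I_3+\Delta)$, where

$$
\|\Delta\|\le\big(\|K-gI_3\|+\rho_E\|K\|\big)/g=\rho .
$$

We have $\rho_E\le\rho<1$, and $\rho=\rho_E$ when $K=gI_3$. Vectors are decomposed as $s=s_1b_1+s_\perp$, with $s_\perp\perp b_1$.

**Lemma 3.1.** Let $\|\Delta\|\le\rho$.

(a) If $0<\beta\le(1-\rho)/2$, then for all $s,e\in\mathbb R^3$,

$$
s^T(I_3+\Delta)(s+e)\ge(1-\rho)\Big[(1-\beta)\|s\|^2-\frac{\|e\|^2}{4\beta}\Big].
$$

For $\beta=(1-\rho)/2$, the right side is $\frac12(\|s\|^2\cos^2\alpha-\|e\|^2)$.

(b) If $\|e\|\le\rho_s$, $\|s_\perp\|\le r$, and $s_1\ge s_*\triangleq R+r\tan\alpha$, then

$$
b_1^T(I_3+\Delta)(s+e)\ge(1-\rho)(s_1-s_*).
$$

*Proof:* (a) Put $z=s+e$ and $L=(1-\rho)/(4\beta)\ge\frac12$. Then

$$
s^T(I_3+\Delta)z+L\|z-s\|^2\ge L\|s\|^2+L\|z\|^2-(2L-1+\rho)\|s\|\|z\|.
$$

The minimum of the right side over $\|z\|$ is $(1-\rho)(1-\beta)\|s\|^2$.

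(b) Put $z=s_*b_1+s_\perp+e$. By the Cauchy–Schwarz inequality,

$$
z_1\cos\alpha-\|z_\perp\|\sin\alpha\ge\rho_s-\|e\|\ge0.
$$

Hence $z_1\ge\rho\|z\|$ and $b_1^T(I_3+\Delta)z\ge0$. Now use $s+e=z+(s_1-s_*)b_1$ and $b_1^T(I_3+\Delta)b_1\ge1-\rho$. ∎

Choose $0<\beta\le(1-\rho)/2$ such that $A\triangleq\kappa-\beta p>0$. For $x\ge0$, define

$$
C=\Big(\frac p{4\beta}+\frac{\bar\sigma(x)}2\Big)\rho_s^2,\qquad r=\frac{\phi(x)+\sqrt{\phi(x)^2+4AC}}{2A},
$$

$$
\mu=\lambda_r\Big(\frac r2+2\rho_v+\frac{kx}2\Big),\qquad \ell=\max\Big\{r,\ \frac{p(R+r\tan\alpha)+(a_4+\mu)r+\phi(x)}\kappa\Big\},
$$

$$
\bar s(x)=\min\big\{\chi r,\ \sqrt{r^2+\ell^2}\big\},\qquad \bar q(x)=\min\Big\{x,\ \frac{\bar s(x)}k,\ \frac rk+\frac{\lambda_rr}{4A}\Big\}. \tag{7}
$$

Only the entry $\chi r$ involves $\lambda_l$, and it may be omitted.

**Theorem 3.1.** Consider the controller (2) under Assumptions 2.1–2.3, with $\kappa>0$. If $\limsup\|q_e\|\le x$, as is always true for $x=1$, then

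$$
\limsup\|s\|\le\bar s(x),\qquad \limsup\|q_e\|\le\bar q(x),\qquad \limsup\|\omega_e\|\le\bar s(x)+k\bar q(x).
$$

*Proof:* Increase $\rho_q,\rho_w,x$ slightly in all the bounds, leaving the controller unchanged. By continuity, it suffices to prove the claim for the increased values. For large $t$, (4) then holds, and $\|e_s\|$ stays below $\rho_s$ by a fixed margin.

*Step 1) Energy Analysis:* Let $V=\frac12s^TJs$. Apply Lemma 3.1(a) to the $K$ term in (3). The last statement of that part, applied to $H$, bounds the contribution of the $\sigma$ term by $\sigma\|e_s\|^2/2$. Thus, for some $\eta>0$,

$$
\dot V\le P(\|s\|)-\eta,\qquad P(y)=-Ay^2+\phi(x)y+C. \tag{8}
$$

The positive root of $P$ is $r$. If $2V\ge J_3r^2$, then $\|s\|\ge r$ and $\dot V\le-\eta$. Therefore, after a finite time,

$$
s^TJs\le J_3r^2. \tag{9}
$$

In particular, $\|s\|\le\chi r$.

*Step 2) Analysis Along the Axis of Least Inertia:* By (9) and $J_3\le J_1+J_2$,

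$$
\|s_\perp\|^2\le r^2+\frac{J_1}{J_2}(r^2-s_1^2).
$$

If $|s_1|\le r$, this gives $\|s\|^2\le2r^2\le r^2+\ell^2$. If $|s_1|\ge r$, it gives $\|s_\perp\|\le r$. The bound on $s$ will thus follow from $\limsup|s_1|\le\ell$.

Assumption 2.1 implies $|J_2-J_3|\le J_1$ and, for $i=2,3$,

$$
|2J_i-\operatorname{tr}J|\le2J_1,\qquad |\operatorname{tr}J-3J_i|\le J_3.
$$

Since $b_1^T(v\times s)=v_2s_3-v_3s_2$, we obtain

$$
|b_1^T(v\times s)|\le\big(\tfrac12J_1\|s_\perp\|+2J_1\rho_v+\tfrac12kJ_3x\big)\|s_\perp\|.
$$

Suppose that $s_1\ge\ell$. Then $\|s_\perp\|\le r$, and $s_1\ge R+r\tan\alpha$ because $p\ge\kappa$. Lemma 3.1(b) applies to both feedback terms and gives

$$
J_1\dot s_1\le\mu r-p(s_1-R-r\tan\alpha)+a_4(s_1+r)+\phi(x)\le-\kappa(s_1-\ell).
$$

The case $s_1\le-\ell$ is symmetric. Hence $\limsup\|s\|\le\bar s(x)$.

*Step 3) Averaged Analysis:* The function $P$ is concave, and $-P'(r)=Ar+C/r\ge Ar$. By (8), $\dot V\le P'(r)(\|s\|-r)$. Integrating and using (9),

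$$
\int_{t_1}^{t_2}(\|s\|-r)\,dt\le\frac{V(t_1)}{-P'(r)}\le\frac{\lambda_rr}{2A}.
$$

Lemma 2.2 gives the third entry of $\bar q(x)$. Its case $h=0$, applied with any radius larger than $\bar s(x)$, gives the second. Finally, $\omega_e=s-kq_e$. ∎

**Algorithm 3.1.** Set $x_0=1$ and compute $x_i=\bar q(x_{i-1})$, choosing $\beta$ anew at each step if desired. The sequence is nonincreasing, and every term gives valid bounds through Theorem 3.1.

**Remark 3.1.** With a suitable $\beta$, (7) is at least as tight as (5). For $\rho_s>0$, take $r_0=\bar\phi(x)/\kappa$ and $\beta=\rho_s/(2r_0)$. By (6), $r_0\ge\rho_s$ and $\beta\le\kappa/(2\lambda_{\max}(K))$, so this choice is allowed. Also,

$$
-P(r_0)=(\bar\phi-\phi-p\rho_s)r_0-\tfrac12\bar\sigma\rho_s^2\ge0.
$$

Hence $r\le r_0$. For $\rho_s=0$, let $\beta\to0$.

### B. Sharpness at High Gain

Let $K=gI_3$, $x=1$, and $\beta=(1-\rho_E)/2$. Then $A=\frac12g\cos^2\alpha-a_4$ and $C=\frac12(g+\bar\sigma(1))\rho_s^2$. As $g\to\infty$,

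$$
r\to R,\quad \ell\to(1+\tan\alpha)R,\quad \bar s\to\min\{\chi,\Gamma\}R,\quad \bar q\to\min\{1,R/k\}. \tag{10}
$$

To match these limits, we first check that the required matrices $H$ can arise from thruster faults.

**Lemma 3.2.** For each $\rho_E<1$, there are a finite thruster layout $D$ and a constant $\hat E$ such that every symmetric $H$ with $\|H\|\le\rho_E$ arises in (1) from a health matrix depending continuously on $H$.

*Proof:* These matrices form a compact subset of the interior of the unit ball of symmetric matrices. They therefore lie in the convex hull of finitely many symmetric $H_1,\dots,H_N$ with $\|H_i\|\le1$. A triangulation of the hull gives continuous convex weights with $H=\sum_i\pi_i(H)H_i$. Write $I_3+H_i=U_i\Lambda_iU_i^T$, with $U_i$ orthogonal and $\Lambda_i$ diagonal, $0\le\Lambda_i\le2I_3$. Take

$$
D=[U_1,\dots,U_N],\qquad \hat E=\tfrac1{2N}I_{3N},\qquad E=\tfrac12\operatorname{diag}(\pi_1\Lambda_1,\dots,\pi_N\Lambda_N).
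$$

Then $DD^T=NI_3$ and $DE\tau_u=2DED^Tu=(I_3+H)u$. ∎

Let $W_s,W_q,W_\omega$ be the suprema over all scenarios of $\limsup\|s\|$, $\limsup\|q_e\|$, and $\limsup\|\omega_e\|$, respectively.

**Theorem 3.2.** Use the thrusters of Lemma 3.2 and the controller (2) with $K=gI_3$ and $\hat J=J$. Let $\rho_q=0$ and $0<R=\rho_w\sec\alpha<k$, and keep all parameters except $g$ fixed. For every $J$ satisfying Assumption 2.1,

$$
\lim_{g\to\infty}W_q=\frac{\rho_w}{k\sqrt{1-\rho_E^2}},\qquad \liminf_{g\to\infty}W_\omega\ge2R .
$$

For the slender bodies $J=\operatorname{diag}(j,1,1)$,

$$
\lim_{j\to0}\,\liminf_{g\to\infty}W_s=\Gamma R,\qquad \lim_{j\to0}\,\liminf_{g\to\infty}W_\omega=(1+\Gamma)R .
$$

*Proof:* The upper bounds follow from (10). For the lower bounds, write $\rho=\rho_E$ and $c=\cos\alpha$, and consider

$$
J\dot z=-(I_3+H)(z+e),\qquad H=H^T,\quad \|H\|\le\rho,\quad \|e\|\le\rho_w. \tag{11}
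$$

By Lemma 3.1(a), the ellipsoid $\mathcal B=\{z:z^TJz\le J_3R^2\}$ is invariant. Differentiating $\sqrt{y^TJy}$ also shows that solutions of $J\dot y=-g(I_3+H)y+d$ satisfy

$$
\|y(t)\|\le\chi\exp\big(-g(1-\rho)t/J_3\big)\|y(0)\|+\frac{M}{g}\sup_{[0,t]}\|d\|, \tag{12}
$$

where $M$ depends only on $J$ and $\rho$. Call $z^*$ *attainable* if, for every $\eta>0$, some continuous input of finite duration steers all of $\mathcal B$ to within $\eta$ of $z^*$ under (11).

*Step 1) Holding the State at Radius $R$:* For orthonormal $n,m$, take

$$
H=\rho\big[\rho(mm^T-nn^T)+c(nm^T+mn^T)\big],\qquad e=-\rho_w(cn+\rho m). \tag{13}
$$

The bracket has eigenvalues $1,-1,0$, so this input is allowed. Direct multiplication gives

$$
(I_3+H)(Rn+e)=-\rho\rho_wm .
$$

Let $m(t)$ rotate about $n$ at frequency $\Omega$. The zero-mean primitive $\zeta$ of $\rho\rho_wJ^{-1}m$ is $O(1/\Omega)$, and $y=z-Rn-\zeta$ obeys

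$$
J\dot y=-(I_3+H)y-(I_3+H)\zeta .
$$

By (12) with $g=1$, $z$ enters and remains in an $O(1/\Omega)$ neighborhood of $Rn$, uniformly over initial states in $\mathcal B$. Thus $Rn$ is attainable for every unit vector $n$.

*Step 2) Exciting the Axis of Least Inertia:* Let $J=\operatorname{diag}(j,1,1)$. Starting from $z=Rb_2$, apply (13) with constant $n=b_1$ and $m=-b_2$ for a time $\sqrt j$. Then $z_3=0$ and

$$
j\dot z_1=-c(cz_1-\rho z_2-\rho_w).
$$

Invariance of $\mathcal B$ gives $|z_2|\le R$, and hence $|z_1|\le(1+\tan\alpha)R$. Thus $\dot z_2$ is bounded independently of $j$, and $z_2=R+O(\sqrt j)$ throughout. The equation for $z_1$ has time constant $j/c^2$, so at the end $z_1=(1+\tan\alpha)R+O(\sqrt j)$.

The norm of the endpoint therefore tends to $\Gamma R$. This point is attainable: use Step 1 to approach $Rb_2$, and join the two inputs by a sufficiently short linear transition.

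*Step 3) Transfer to the Spacecraft:* Fix $J$, an attainable $z^*\ne0$, and a small $\eta>0$. Put $n=-z^*/\|z^*\|$. On each unit time interval, apply the holding input for $Rn$, followed at the end of the interval by the steering input for $z^*$. Run both at $g$ times their original speed, with linear transitions of length $1/g$.

Let $z_g$ solve $J\dot z_g=-g(I_3+H)(z_g+e)$ from $Rn$. For large $\Omega$ and $g$, we have $\|z_g-Rn\|\le\eta$ outside a set of length $O(1/g)$ in each unit interval. Also, $\|z_g(i)-z^*\|\le\eta$ at every positive integer $i$.

Realize $H$ by Lemma 3.2. Take $Q_d=\tilde Q=\mathbf 1$, $\tau_d=\hat\tau_d=0$, and $\tilde\omega=e$, so that $e_s=e$. Start with $s=Rn$, $q_e=Rn/k$, and $q_{e0}=q_*\triangleq\sqrt{1-R^2/k^2}$. By (3), $s-z_g$ satisfies the equation underlying (12), with

$$
d=v\times s-\sigma(I_3+H)(s+e)+w .
$$

While $\|s-z_g\|\le1$, this is bounded independently of $g$. For large $g$, (12) therefore gives $\|s-z_g\|=O(1/g)$ for all time.

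The vector $y=q_e-Rn/k$ satisfies $\dot y=\frac12G(Q_e)(s-Rn-ky)$. Thus, almost everywhere,

$$
\tfrac d{dt}\|y\|\le\tfrac12\|s-Rn\|-\tfrac12kq_{e0}\|y\|.
$$

While $q_{e0}\ge q_*/2$, this gives $\|y\|\le2\eta/(kq_*)+O(1/g)$. For small $\eta$ and large $g$, that bound keeps $q_{e0}>q_*/2$, so it holds for all time. At each positive integer time, up to errors $O(\eta)+O(1/g)$,

$$
\|q_e\|=R/k,\qquad \|s\|=\|z^*\|,\qquad \|\omega_e\|=\|z^*\|+R .
$$

Let $g\to\infty$ and then $\eta\to0$, using the attainable points from Steps 1 and 2. ∎

Without faults, the best inertia-independent replacement for $\chi$ in the high-gain bound on $s$ is therefore $\sqrt2$. With faults, the order $(1-\rho_E)^{-1}$ in [1] is correct for the rate error of very slender bodies, since $(1+\Gamma)\sec\alpha\sim\sec^2\alpha$ as $\rho_E\to1$. For the attitude error, the correct order is $(1-\rho_E)^{-1/2}$ for every body. The extremal signals vary faster as $g$ grows, which is allowed because [1] places no bound on their rates.

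The restriction to high gain matters. At a fixed gain, a fast reference can realize the full factor $\chi$, as shown in Appendix C.

**Proposition 3.1.** Let $\rho_q=\rho_w=\rho_J=\rho_E=0$, $\lambda_l=J_1$, $\lambda_r=J_3$, and $K=gI_3$, so that the right side of (5) is $\chi\rho_d/g$. For every $J$, $g$, and $\eta>0$, there are $k$, a smooth periodic $\omega_d$, and a constant disturbance of size $\rho_d>0$ for which, along some solution, each of $\|s\|$, $k\|q_e\|$, and $\frac12\|\omega_e\|$ has upper limit at least $(1-\eta)\chi\rho_d/g$.

### C. A Lower Bound for Causal Control Laws

We now keep the allocation (1) and replace (2) by any *causal law*. This means a causal map from continuous histories of $(\hat Q,\hat\omega)$ to locally bounded measurable $u$ which, on each finite time interval, is Lipschitz on bounded sets in the supremum norm. The class contains (2) and permits arbitrary memory. By Picard iteration, the closed loop has a unique solution, which continues as long as it stays bounded.

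**Theorem 3.3.** Let $J=\lambda I_3$, $Q_d=\mathbf 1$, $\hat\tau_d=0$, and $\rho_q,\rho_w,\rho_d>0$. Let $\rho_E=\sin\alpha\in(0,1)$, use the thrusters of Lemma 3.2, and put

$$
\rho_*=\min\big\{\rho_w,\ \sqrt{2\rho_q\rho_d\cos\alpha/\lambda}\big\}.
$$

For every causal law and every $0<B<\rho_*\max\{1,\frac12\sec\alpha\}$, there is a scenario in which the solution escapes in finite time or $\limsup\|\omega_e\|\ge B$.

*Proof:* Here $\omega_e=\omega$ and $\lambda\dot\omega=(I_3+H)u+\tau_d$. We build the scenario in rounds, each starting and ending with exact estimates.

*Step 1) Two Indistinguishable Motions:* Write the initial rate of the round as $yn$, with $y\ge0$ and $\|n\|=1$. Choose a unit $m\perp n$, and put $\nu_\pm=n\sin\alpha\pm m\cos\alpha$. Starting from $\xi=0$, generate the estimates by

$$
\lambda\dot\xi=\rho_E\|u\|+\rho_d,\qquad \dot{\hat\omega}=u/\lambda+\dot\xi\,n\sin\alpha,\qquad \dot{\hat Q}=\tfrac12\hat Q\otimes[0,\hat\omega^T]^T,
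$$

where $u$ is the output of the law. Stop at $\xi=\rho_*\sec\alpha$. Since $\int\|u\|\,dt\le\lambda\xi/\rho_E$, the solution stays bounded. It reaches the stopping value within a time $T=\lambda\rho_*\sec\alpha/\rho_d$.

For either sign, take $\tau_d=\rho_d\nu_\pm$. Let $H$ be $\rho_E$ times the reflection exchanging $u/\|u\|$ and $\nu_\pm$, using the identity if these coincide or $u=0$. This choice is symmetric and measurable, and the true rate is

$$
\omega_\pm=\hat\omega\pm\xi\,m\cos\alpha .
$$

Thus $\|\tilde\omega\|\le\rho_*\le\rho_w$. The quaternion $Q\otimes\hat Q^{-1}$ is conjugate to $\tilde Q$ and has speed $\frac12\|\tilde\omega\|$. Hence $\|\tilde q\|\le\frac12\rho_*T\le\rho_q$, and both motions are admissible.

At the stopping time,

$$
n^T\hat\omega\ge y-\xi/\sin\alpha+\xi\sin\alpha=y-\rho_*\cot\alpha .
$$

By the parallelogram identity, one of the two motions then satisfies

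$$
\|\omega\|\ge F(y)\triangleq\sqrt{\max\{y-\rho_*\cot\alpha,0\}^2+\rho_*^2}.
$$

Choose that motion.

*Step 2) Resetting the Estimates:* Given $\eta>0$, set $H=0$ and $\tau_d=0$. Let $\zeta$ run from $0$ to $1$ according to $\dot\zeta=(\|u\|+\rho_d)/(\lambda\eta)$. Take $\tilde\omega$ and $\tilde q$ to be $1-\zeta$ times their values at the end of Step 1, keeping $\tilde q_0>0$. The estimates return continuously to the true state in finite time, while $\omega$ changes by at most $\eta$.

*Step 3) Iteration:* If $y<\rho_*$, then $F(y)>y$. If $\rho_*\le y\le B$, then $y<\frac12\rho_*\sec\alpha$, so $\cot\alpha<1$ and

$$
F(y)^2-y^2=\frac{\rho_*^2}{\sin^2\alpha}-2y\rho_*\cot\alpha>\frac{\rho_*^2}{\sin^2\alpha}-\frac{\rho_*^2}{\sin\alpha}>0 .
$$

By compactness, we can choose $\eta$ with $F(y)\ge y+2\eta$ on $[0,B]$. From any state, finitely many rounds therefore produce $\|\omega\|>B$.

Then wait one time unit with exact estimates and $H=0$, $\tau_d=0$, and repeat. If the solution escapes while waiting, extend those signals forever. Otherwise, the construction covers $[0,\infty)$. In either case, the recorded signals form a scenario, and uniqueness shows that it reproduces the constructed motion. ∎

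**Remark 3.2.** In this setting, suppose that $2\rho_q\rho_d\cos\alpha\ge\lambda\rho_w^2$. Let $W^*$ be the infimum, over causal laws, of the worst ultimate rate error, with finite escape counted as infinite error. Theorem 3.3 and (10), applied with $\chi=1$, $\rho_v=0$, and $k\to0$, give

$$
\frac{\rho_w}{2\sqrt{1-\rho_E^2}}\le W^*\le\frac{2\rho_w}{\sqrt{1-\rho_E^2}}.
$$

Thus the family (2) is optimal in rate accuracy within a factor of four, uniformly in $\rho_E$. The bound (5) leaves a gap that diverges as $\rho_E\to1$.

## IV. Numerical Examples

We evaluate the formulas for the faulty case of [1]. The gains are $k=0.2$, $K=0.7I_3$, and $\varepsilon=\gamma=0.01$. In SI units, $\|\hat J\|=8$, $\lambda_r=8.5$, $\rho_v=0.0022$, and $\rho_E=0.08$. The remaining data of [1] give

$$
\rho_s\approx2.00\times10^{-5},\qquad \kappa\approx0.530,\qquad \phi(x)\approx0.0228x^2+0.0243x+2.51\times10^{-5}.
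$$

Algorithm 3.1 with $\beta=0.1$ gives the following bounds, rounded upward. The first row is taken from [1] and includes its boundary-layer refinement.

| Method | $\lambda_l$ | attitude bound | rate bound, deg/s |
|---|---|---|---|
| Ref. [1] | 6 | $7.67\times10^{-4}$ | 0.018 |
| Algorithm 3.1 | 6 | $5.9\times10^{-4}$ | 0.014 |
| Algorithm 3.1 | not used | $1.02\times10^{-3}$ | 0.024 |

The improvement is modest for this nearly spherical satellite with a small $\rho_E$. However, once $\lambda_r/\lambda_l\ge4.9$, the first attitude iterate of (5) exceeds one and the iteration in [1] gives no attitude information. The last row holds for every inertia ratio.

For a larger fault uncertainty, take $\rho_E=0.8$ and $\chi=5$. The high-gain attitude bound falls from $45\rho_s/k$ to $\frac53\rho_s/k$, and the rate bound falls from $90\rho_s$ to less than $5.9\rho_s$.

## V. Conclusion

The controller of [1] admits ultimate bounds that need no lower bound on the inertia. Under the conditions of Theorem 3.2, their high-gain limits give the exact worst attitude error for every rigid body and the best rate bound common to all rigid bodies. Under the conditions of Remark 3.2, the factor $(1-\rho_E^2)^{-1/2}$ in the rate error survives any change of causal law. The exact worst case at finite gain, the constant in Remark 3.2, and the effect of changing the allocation remain open.

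## Appendix A: Constants and Derivation of Lemma 2.1

Define

$$
\psi=-\tfrac12k^2q_e\times Jq_e+\tfrac12kG(Q_e)J\omega_e-k\big[(2J-(\operatorname{tr}J)I_3)\bar\omega_d\big]\times q_e,
$$

$$
\psi_d=\bar\omega_d\times J\bar\omega_d+J\mathcal R(Q_e)\dot\omega_d,\qquad f=\hat\psi_d-\hat\psi-\hat\tau_d .
$$

By the identity $a^\times J+Ja^\times=[((\operatorname{tr}J)I_3-J)a]^\times$, the error equation of [1, Section II-A] reads

$$
J\dot s=v\times s+\psi-\psi_d+(I_3+H)u+\tau_d .
$$

Substituting (2) gives (3) with $w=\tau_r+Hf$, where $\tau_r=\psi-\psi_d+\tau_d+f$.

Under the conditions of Lemma 2.1,

$$
\|\hat Q_e-Q_e\|\le\rho_0,\qquad \|\mathcal R(\hat Q_e)-\mathcal R(Q_e)\|\le2\rho_q,\qquad \|\hat\omega_e-\omega_e\|\le\rho_1\triangleq\rho_w+2\rho_q\rho_v.
$$

These give $\|e_s\|\le\rho_s$ and

$$
\sigma\le\bar\sigma(x)\triangleq[a_1(x+\rho_0+\gamma)+a_0]/\varepsilon.
$$

The termwise estimate in [1, Section III-A] is $\|\tau_r\|\le a_3\|s\|+a_2x^2+a_1x+a_0$, with

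$$
\begin{aligned}
a_3&=\tfrac12k(\rho_0\|\hat J\|+\rho_J),\qquad a_2=\tfrac12k^2\rho_J,\\
a_1&=k^2\rho_0\|\hat J\|+ka_3+3k\rho_v(\rho_J+2\rho_q\|\hat J\|),\\
a_0&=\big(\tfrac12k^2\rho_0^2+\tfrac12k\rho_1+3k\rho_v\rho_0+4\rho_q\rho_v^2+2\rho_q\rho_a\big)\|\hat J\|+\rho_J(\rho_v^2+\rho_a)+\rho_d .
\end{aligned}
$$

Similarly, $\|f\|\le\frac12k\|\hat J\|\|s\|+f_0(x)$, where

$$
f_0(x)=\big[\rho_v^2+\rho_a+\tfrac12k^2(x+\rho_0)^2+\tfrac12k(kx+\rho_1)+3k\rho_v(x+\rho_0)\big]\|\hat J\|+\hat\rho_d .
$$

Hence (4) holds with

$$
a_4=a_3+\tfrac12\rho_Ek\|\hat J\|,\qquad \phi(x)=a_2x^2+a_1x+a_0+\rho_Ef_0(x).
$$

## Appendix B: Proof of Lemma 2.2

We may assume $r/k+h<1$. Write $q_{e0}=\cos\theta$ with $\theta\in[0,\pi]$, so that $\|q_e\|=\sin\theta$. For $0<\theta<\pi$,

$$
\dot\theta\le\tfrac12(\|s\|-k\sin\theta). \tag{14}
$$

Choose $\theta_0\in(0,\pi/2)$ with $r/k<\sin\theta_0<1-h$. Then $\theta_0+h<\pi/2$. On any sufficiently late interval where $\theta\in[\theta_0,\pi-\theta_0]$,

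$$
\theta(t_2)-\theta(t_1)\le h-\tfrac12(k\sin\theta_0-r)(t_2-t_1).
$$

If $\theta<\pi-\theta_0-h$ at some sufficiently late time, this inequality forces $\theta$ into $[0,\theta_0]$ in finite time and keeps it at most $\theta_0+h$ afterward. Otherwise, $\theta\ge\pi-\theta_0-h$ at all late times. In both cases, $\limsup\sin\theta\le\sin\theta_0+h$. Let $\sin\theta_0\downarrow r/k$. ∎

## Appendix C: Proof of Proposition 3.1

Take $\hat\tau_d=0$, $\tau_d=\rho_db_3$, and $\omega_d=\Omega(t)b_2$. Start from $s=0$ and $Q_e=\mathbf 1$, with exact estimates. Then $w=\tau_d$, $\sigma\le\rho_d/\varepsilon$, and $\dot V\le-g\|s\|^2+\rho_d\|s\|$.

For small $\rho_d$, this inequality and (14) show that $z=gs/\rho_d$ and $y=gkq_e/\rho_d$ have norms at most $\chi$, with $q_{e0}>0$. Put $J_*=J_1+J_3-J_2>0$. For fixed $k$ and bounded $\Omega$, uniformly in time,

$$
J\dot z=-J_*\Omega\,b_2\times z-g(z-b_3)+O(\rho_d),\qquad \dot y=\tfrac k2(z-y)+O(\rho_d).
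$$

The homogeneous linear part is uniformly exponentially stable. The remainders thus change the solution by $O(\rho_d)$ and may be dropped, provided that $\rho_d$ is chosen last.

As the duration of a smooth pulse of $\Omega$ tends to zero with its integral fixed, its effect tends to a rotation of $(\sqrt{J_1}z_1,\sqrt{J_3}z_3)$ through the angle $J_*\int\Omega\,dt/\sqrt{J_1J_3}$, with $y$ unchanged. Repeat the following cycle.

1. Keep $\Omega=0$ until $z$ is close to $b_3$. A fixed duration suffices because $z$ is bounded.
2. Apply a quarter-turn pulse, bringing $z$ close to $\chi b_1$.
3. Keep $\Omega=0$ for a time $k^{-1/2}$. For large $k$, both $z$ and $y$ are then close to $\chi b_1$.
4. Apply a half-turn pulse, bringing $z-y=g\omega_e/\rho_d$ close to $-2\chi b_1$.

Choose first the resting time and $k$ large, then the pulses short, and finally $\rho_d$ small. All the errors become as small as required. ∎
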